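# Geometric Convergence of a Finite-Particle NPMLE Algorithm for Mixtures of Logistic Regressions

Claude

*Autonomous unpublished manuscript*

**Abstract.** A mixture of logistic regressions describes a binary response whose coefficient vector is drawn from an unknown distribution. Li, Zhang and Bing (2026) approximate the sieve nonparametric maximum likelihood estimator (NPMLE) for this model with finitely many particles. Their main theorem gives error $O(t^{-2}+(\log n)^{d+1}/n)$ after $t$ iterations. It assumes finitely many well-separated atoms whose weights are bounded below.

We replace their gradient updates by a resampling step. For mixtures of at most $K$ components in dimension $d$, the error becomes $O(2^{-t/(Kd)}+1/n)$, with a number of particles independent of $n$ and $t$. Atoms may be arbitrarily close and weights arbitrarily small. With polylogarithmically many particles, the same algorithm needs no assumption on the mixing distribution or the design. For fixed dimension and radii, it computes an $\epsilon$-approximate NPMLE of every dataset in $n\,\mathrm{polylog}(1/\epsilon)$ expected real-arithmetic operations.

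## 1 Introduction

Logistic mixtures are used when the effect of covariates on a binary outcome differs between individuals, as in consumer choice and preference learning. The observations are $(X_i,Y_i)\in\mathbb R^d\times\{0,1\}$ for $i\in[n]$. A mixing distribution $G$ determines the regression function
$$p_G(x)=\int\sigma(x^\top\beta)\,dG(\beta),\qquad \sigma(u)=\frac1{1+e^{-u}}.$$
For a function $p$ with values in $(0,1)$, write
$$L_i(p)=Y_i\,p(X_i)+(1-Y_i)\{1-p(X_i)\},\qquad \ell_n(p)=\frac1n\sum_{i=1}^n\log L_i(p),$$
and set $\ell_n(G)=\ell_n(p_G)$. Let $\mathcal B_r$ be the closed Euclidean ball of radius $r$. The sieve NPMLE $\widehat G_r$ maximizes $\ell_n$ over the set $\mathcal P(\mathcal B_r)$ of distributions on that ball.

Estimators of this kind go back to Kiefer and Wolfowitz (1956), and Lindsay (1983) showed that they can be taken to be discrete. They are usually computed on a fixed grid (Koenker and Mizera, 2014), by adding one atom at a time (Jagabathula et al., 2020), or by moving particles along gradients (Yan et al., 2024).

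The closest work to ours is Li, Zhang and Bing (2026), cited below as LZB. Their reweighted particle-gradient algorithm (RPG) alternates $H$ gradient steps of size $\eta$ on $M$ particle locations with an optimization of the weights. Their main result, Theorem 6, states that for $n\ge n_0$ and $M\ge M_0$, with probability at least $1-\delta$,
$$\max\{2P_X(p_{G_t}-p^*)^2,\ \ell_n(\widehat G_r)-\ell_n(G_t)\}\lesssim\frac1{(1+\eta Ht)^2}+e^{-ct}+\frac{(\log n)^{d+1}+\log(1/\delta)}n.\tag{1.1}$$
Here $p^*=p_{G^*}$ is the true regression function and $P_X$ is the covariate distribution. Besides a condition on $P_X$, the theorem assumes that $G^*$ has boundedly many atoms $\theta_a$ and that:

- (a) every weight is at least $w_0$;
- (b) distinct atoms are at distance at least $s_-$;
- (c) every atom is at distance at least $\tau_0$ from the boundary of $\mathcal B_r$;
- (d) $\|\theta_a+\theta_b\|\ge s_+$ for all $a,b$.

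Condition (d) secures identifiability, which can fail because $\sigma(u)+\sigma(-u)=1$. For a general $G^*$, LZB obtain an $O(1/t)$ likelihood gap, but the constants and the required number of particles depend on the dataset in an unquantified way.

### 1.1 Contributions

We study a resampled particle algorithm (RPA). It keeps $M$ particles and performs one weight optimization per iteration, as RPG does, but chooses the locations differently.

**Geometric convergence with a bounded number of particles.** Our main result, Theorem 3, replaces the right side of (1.1) by
$$2^{-t/(Kd)}+\frac{\log(e/\delta)}n,\tag{1.2}$$
where $K$ bounds the number of atoms. Conditions (a)–(c) and the threshold $n_0$ are removed, and misspecification is allowed. The second term is optimal. Reaching it takes $O(n\log^2n)$ expected operations, whereas (1.1) calls for $n^{3/2}$ operations, up to logarithms, to reach its larger statistical term.

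**Arbitrary data and arbitrary mixing distributions.** Theorem 2 gives a bound with explicit constants for every dataset. For fixed dimension and radii, accuracy $\epsilon$ requires $O(\log^{d+1}(1/\epsilon))$ iterations and polylogarithmically many particles. RPA therefore attains the statistical bounds of the sieve NPMLE for every $G^*$, with no finite support, no condition (d), and no covariate density.

**A denoising bound without atom separation.** Theorem 1 controls $G-G^*$ by the regression error, uniformly as atoms merge or lose their mass. This bound is what allows $M$ to stay bounded in (1.2).

The resampling rule adapts the weight-doubling method of Clarkson (1995), and its analysis follows the hitting-set argument of Brönnimann and Goodrich (1995). Chebyshev approximation of $\sigma$ is used by LZB for their entropy bound. We use it inside the algorithm, recentred at the current iterate as in defect correction (Stetter, 1978).

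The results are theoretical and do not claim that RPG itself is faster. Our efficient sampler uses quantifier elimination, and its polylogarithmic cost has a large exponent depending on $d$. We report no simulations. Section 2 contains the statistical tools and Section 3 the algorithm and its guarantees. The proofs are in the appendices.

## 2 Likelihood bounds for finite logistic mixtures

Fix an integer $K\ge1$ and $s_+\in(0,2r]$. Let $\mathcal Q$ be the set of distributions on $\mathcal B_r$ that have at most $K$ atoms and satisfy (d). We use the covariate condition of LZB's Theorem 6.

**Assumption 1.** The pairs $(X_i,Y_i)$ are i.i.d. The distribution $P_X$ is supported on $\mathcal B_{R_X}$ and has a density that is at least $m_X>0$ on $\mathcal B_{r_X}$.

The regression function $p^*(x)=\mathbb P(Y=1\mid X=x)$ need not be a mixture. Under Assumption 1 we set $R=1\vee rR_X$ and $\rho=\sigma(-R)$.

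The symbols $c,C$ denote positive constants depending only on $d,r,K,s_+,r_X,R_X,m_X$, and $C_d$ depends only on $d$. We write $P_n$ for the empirical average. The norm $\|f\|_{C^j}$ is the largest supremum norm of a partial derivative of order at most $j$. It is taken on $\mathcal B_r$ for functions of $\beta$ and on $\mathcal B_{R_X}$ for functions of $x$.

### 2.1 A uniform denoising bound

For a signed measure $\mu$ on $\mathcal B_r$, define
$$\|\mu\|_*=\sup\Big\{\int f\,d\mu:\ \|f\|_{C^{2K}}\le1\Big\}.$$
Differentiating under the integral shows that, for every smooth $\phi$ on $[-R,R]$,
$$\Big\|x\mapsto\int\phi(x^\top\beta)\,d\mu(\beta)\Big\|_{C^d}\le C\|\phi\|_{C^{2K+d}[-R,R]}\,\|\mu\|_*.\tag{2.1}$$
In particular, $\|p_G-p_Q\|_{C^d}\le C\|G-Q\|_*$. The next theorem is a converse.

**Theorem 1.** *Under Assumption 1, for all $Q\in\mathcal Q$ and $G\in\mathcal P(\mathcal B_r)$,*
$$\|G-Q\|_*^2\le C\,P_X(p_G-p_Q)^2.$$

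**Remark 1 (Related bounds).** The denoising theorem of LZB uses disjoint neighborhoods of the true atoms, so it needs (b). The norm $\|\cdot\|_*$ involves no such neighborhoods. Our proof reduces it to finitely many moments through a nonnegative polynomial that vanishes on the support of $Q$. This device is familiar from Gaussian mixtures (Wu and Yang, 2020).

### 2.2 Two-sided bounds on the empirical likelihood

For $\delta\in(0,1)$, put
$$\varepsilon_n=\min_{Q\in\mathcal Q}P_X(p_Q-p^*)^2+\frac{\log(e/\delta)}n.\tag{2.2}$$
The minimum is attained because $\mathcal Q$ is weakly compact. The perturbation $h$ below will represent a polynomial approximation error.

**Proposition 1.** *Under Assumption 1, let $Q$ attain the minimum in (2.2), and let $n\ge C\log(e/\delta)$. With probability at least $1-\delta/2$, for all $G\in\mathcal P(\mathcal B_r)$ and all $h\in C^d$ with $\|h\|_\infty\le\rho/2$,*
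$$c\|G-Q\|_*^2-C\big(\|h\|_{C^d}^2+\varepsilon_n\big)\le\ell_n(Q)-\ell_n(p_G+h)\le C\big(\|G-Q\|_*^2+\|h\|_{C^d}^2+\varepsilon_n\big).\tag{2.3}$$

Taking $h=0$ and $G=\widehat G_r$ shows that the NPMLE has squared error $O(\varepsilon_n)$. For Gaussian and Poisson mixtures, the parametric rate at a finitely supported truth is due to Zhang and Volgushev (2026).

## 3 A resampled finite-particle approximation to the NPMLE

### 3.1 Particle updates and the proposed algorithm

In this subsection and the next, the data are arbitrary, $R$ is any number with $R\ge1\vee r\max_i\|X_i\|$, and $\rho=\sigma(-R)$.

Let $\sigma_k$ be the Chebyshev interpolant of $\sigma$ of degree $k$ on $[-R,R]$. Appendix B.1 shows that
$$\|\sigma-\sigma_k\|_{\infty}\le3Re^{-k/(2R)}\le\frac{\rho\gamma_k}2,\qquad\text{where }\gamma_k:=12R\,e^{R-k/(2R)}.\tag{3.1}$$
We always take $k$ large enough that $\gamma_k\le1/2$.

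**Weight updates.** At iteration $t$, we use $\sigma_k$ only to describe the change from the previous iterate:
$$\widetilde p^{\,t}_G(x)=p_{G_{t-1}}(x)+\int\sigma_k(x^\top\beta)\,d(G-G_{t-1})(\beta),\qquad\widetilde\ell_t(G)=\ell_n(\widetilde p^{\,t}_G).$$
By (3.1), $|\widetilde p^{\,t}_G(x)-p_G(x)|\le\rho\gamma_k$ whenever $r\|x\|\le R$. Since $L_i(p_G)\ge\rho$, it follows that
$$\Big|\frac{L_i(\widetilde p^{\,t}_G)}{L_i(p_G)}-1\Big|\le\gamma_k,\qquad|\widetilde\ell_t(G)-\ell_n(G)|\le2\gamma_k.\tag{3.2}$$

Given locations $\beta_1^t,\dots,\beta_M^t$, we choose the weights of a trial distribution $\widetilde G_t=\sum_jw_j\delta_{\beta_j^t}$ by maximizing the concave function $\widetilde\ell_t$. The associated potential is
$$\psi_t(\beta)=\frac1n\sum_{i=1}^n\frac{L_i(\widetilde p^{\,t}_{\delta_\beta})}{L_i(\widetilde p^{\,t}_{\widetilde G_t})}.$$
This is a polynomial in $\beta$ of degree at most $k$. The quantity $\psi_t(\beta)-1$ is the derivative of $\widetilde\ell_t$ at $\widetilde G_t$ toward $\delta_\beta$, so optimal weights give $\psi_t\le1$ at every particle. We allow a tolerance $\tau\in[0,1]$ and require only
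$$\psi_t(\beta_j^t)\le1+\tau,\qquad j\in[M].\tag{3.3}$$

**Location updates.** Let $V_t=\{\beta\in\mathcal B_r:\psi_t(\beta)>1+\tau\}$. An additional particle anywhere in $V_t$ would have improved the trial fit. We double the sampling density on this set, renormalize, and draw new particles.

> **Algorithm 1 (RPA).** Input: the data, $r$, $R$, $k$, $M$ and $\tau$. Set $G_0=\delta_0$ and $N_0\equiv0$. For $t=1,2,\dots$:
>
> 1. Draw $\beta_1^t,\dots,\beta_M^t$ independently from the distribution $\pi_t$ on $\mathcal B_r$ with density proportional to $2^{N_{t-1}(\beta)}$.
> 2. Compute weights for which $\widetilde G_t$ satisfies (3.3).
> 3. Set $N_t=N_{t-1}+\mathbf 1_{V_t}$.
> 4. Let $G_t$ be whichever of $G_{t-1}$ and $\widetilde G_t$ has the larger $\ell_n$.

The convergence proofs use Step 4 only through the inequality $\ell_n(G_t)\ge\max\{\ell_n(G_{t-1}),\ell_n(\widetilde G_t)\}$. Any further ascent steps, including those of RPG, may be inserted there.

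We count each of the following as one operation: real arithmetic, a comparison, an elementary function evaluation, a uniform random draw, and extraction of a real root of a univariate polynomial.

**Proposition 2.** *If $\tau>0$, iteration $t$ can be carried out, with exact sampling, in an expected number of operations at most*
$$n(M+k+R)^{C_d}\log(e/\tau)+M(t+k)^{C_d}.$$

The second term is the cost of sampling. It does not involve $n$.

### 3.2 Convergence for fixed data

Let $D_k=\binom{k+d}d$, and define
$$M_0(k,K,\delta)=\big\lceil64K\{D_k\log_2(104K)+\log_2(2/\delta)\}\big\rceil.$$

**Theorem 2.** *Fix any dataset, an integer $K\ge1$ and $\delta\in(0,1)$. Let $M\ge M_0(k,K,\delta)$. With probability at least $1-\delta/2$, for all $t\ge0$ and all $Q\in\mathcal P(\mathcal B_r)$ with at most $K$ atoms,*
$$\ell_n(Q)-\ell_n(G_t)\le4R\,2^{-t/(2Kd)}+4\gamma_k+\tau.$$

The NPMLE is well approximated by a distribution with $D_k$ atoms, which gives the following consequence.

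**Corollary 1.** *For $\epsilon\in(0,1)$, choose*
$$k=\big\lceil2R\{R+\log(216R/\epsilon)\}\big\rceil,\quad M=M_0(k,D_k,\delta),\quad\tau=\epsilon/3,\quad T=\big\lceil2dD_k\log_2(12R/\epsilon)\big\rceil.$$
*For every dataset, $\ell_n(\widehat G_r)-\ell_n(G_T)\le\epsilon$ with probability at least $1-\delta$. The expected number of operations is at most $n\{R+\log(e/(\epsilon\delta))\}^{C_d}$.*

For fixed $d$, $R$ and $\delta$, this uses $M=O(\log^{2d}(1/\epsilon)\log\log(1/\epsilon))$ particles. All parameters depend on the data only through $R$.

**Remark 2 (Existing algorithms).** Linear rates for optimization over measures are known when the optimizer is sparse and nondegenerate (Pieper and Walter, 2021; Chizat, 2022). Random particle births are used to obtain global convergence by De Castro et al. (2026).

For Gaussian location mixtures, Gupta and Mukherjee (2026) obtain cost $O(n\epsilon^{-1}\log^{d+2}(1/\epsilon))$ for generic datasets that are large relative to the NPMLE support. Their bound for arbitrary data scales as $\epsilon^{-1-d/2}$, up to logarithms. In one dimension, Polyanskiy and Sellke (2025) obtain very fast convergence after a data-dependent initial cost.

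Corollary 1 concerns the logistic kernel. It is polylogarithmic in $1/\epsilon$ uniformly over datasets, and it needs neither uniqueness nor nondegeneracy.

### 3.3 Global convergence and statistical guarantees

#### 3.3.1 Finite mixing distributions

In Theorem 2 the degree $k$, and hence $M$, must grow as the target error decreases. Our main theorem shows that a fixed degree suffices for the class $\mathcal Q$.

**Theorem 3.** *Under Assumption 1, there is an integer $k_0$, depending only on $d,r,K,s_+,r_X,R_X,m_X$, with the following property. Let $n\ge1$, $\delta\in(0,1)$, $k\ge k_0$ and $M\ge M_0(k,K,\delta)$. With probability at least $1-\delta$ over the data and the algorithm, for all $t\ge0$,*
$$\max\{2P_X(p_{G_t}-p^*)^2,\ \ell_n(\widehat G_r)-\ell_n(G_t)\}\le C\Big\{2^{-t/(Kd)}+\frac{\log(e/\delta)}n+\min_{Q\in\mathcal Q}P_X(p_Q-p^*)^2+\tau\Big\}.$$

Under the hypotheses of (1.1) the minimum is zero, and exact reweighting ($\tau=0$) gives (1.2). Now take $k=k_0$, $M=M_0(k_0,K,\delta)$ and $\tau=1/n$. The statistical term is reached after $\lceil Kd\log_2n\rceil$ iterations. By Proposition 2, these cost $O(n\log^2n)$ expected operations for fixed $\delta$.

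The contraction factor $2^{-1/(Kd)}$ is explicit. The constants $k_0$ and $C$ come from a compactness argument, as do the constants in (1.1).

**Remark 3 (Comparison with gradient updates).** Proposition 1 of LZB shows that, at the population level and for fixed $H$ and $\eta$, the rate $t^{-2}$ of RPG cannot be improved uniformly in $M$. A geometric rate therefore requires some change to the algorithm. Long gradient steps are one possibility (Davis et al., 2024), and they give local linear convergence for overparameterized Gaussian mixtures (Wang et al., 2026). Theorem 3 is global, and it is uniform over merging atoms and vanishing weights.

**Remark 4 (Optimality of the statistical term).** Suppose $s_+<2r$, $\delta\le1/8$ and $n\ge\log(1/\delta)$. Take two point masses in $\mathcal Q$ at squared distance $c\log(1/\delta)/n$. For small $c$, the Kullback–Leibler divergence between the two sample laws is at most $\frac14\log(1/\delta)$. By the Bretagnolle–Huber inequality, every test errs under one of them with probability at least $\frac14\delta^{1/4}>\delta$. By Theorem 1, the squared distance between the two regression functions is at least a constant times $\log(1/\delta)/n$. No estimator can therefore improve the order of the second term in (1.2).

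#### 3.3.2 Arbitrary mixing distributions

Suppose now that the observations are i.i.d. and that $p^*=p_{G^*}$ for an arbitrary $G^*\in\mathcal P(\mathbb R^d)$. Assume that $\|\mathbb EX\|\le m_x$ and that $X-\mathbb EX$ is sub-Gaussian with parameter $s$.

For $u\ge1$, let $b_u=m_x+C_s\sqrt{d+u+\log n}$, where $C_s$ depends only on $s$, and put
$$\mathcal E_n=\frac{(1+rb_u)^d\log^{d+1}\{n(1+rb_u)\}+u}n+\inf_{G\in\mathcal P(\mathcal B_r)}P_X\frac{(p^*-p_G)^2}{p_G(1-p_G)}.$$
Theorem 3 of LZB concerns any estimator in $\mathcal P(\mathcal B_r)$ whose likelihood is within $\epsilon$ of the maximum. It states that the squared $L_2(P_X)$ error is at most $C_d(\mathcal E_n+\epsilon)$ with probability at least $1-e^{-u}$.

**Corollary 2.** *In this setting, let $n\ge2$. Run RPA as in Corollary 1 with $\epsilon=1/n$, $\delta=e^{-u}$ and $R=1\vee r\max_i\|X_i\|$. With probability at least $1-2e^{-u}$,*
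$$\ell_n(\widehat G_r)-\ell_n(G_T)\le1/n\qquad\text{and}\qquad P_X(p_{G_T}-p^*)^2\le C_d\,\mathcal E_n.$$

When $G^*$ has bounded support or exponential-type tails, LZB take $r$ at most polylogarithmic in $n$. In both cases, RPA attains their rates with polylogarithmically many particles and nearly linear cost.

### 3.4 Proof techniques for Theorems 2 and 3

Both proofs compare two bounds on the total sampling weight $\int2^{N_t}$.

For the upper bound, $V_t$ is defined by one polynomial inequality and contains none of the $M$ sampled points. It therefore has small $\pi_t$-probability, and the total weight grows slowly.

For the lower bound, suppose that every small displacement of a $K$-atomic distribution $Q$ fits better than the trial. Then each displaced distribution has an atom in $V_t$. If this happens often, the weight near the atoms of $Q$ grows quickly. The two bounds force a fixed fraction of the trials to fit as well as some exponentially small displacement of $Q$. The argument never distinguishes one atom from another, so separation and weights play no role.

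For Theorem 3, recentring makes the polynomial error proportional to $\|G-G_{t-1}\|_*$. Proposition 1 converts this norm into a likelihood gap. The approximation error then shrinks along with the gap, although $k$ stays fixed.

## Appendix A Proofs of the denoising and likelihood bounds

### A.1 Proof of Theorem 1

Put $\mu=G-Q$ and $S=\operatorname{supp}Q$. List $S$ as $\theta_1,\dots,\theta_K$, with repetitions if necessary.

**Reduction to moments.** For $f\in C^j$ with $j\ge1$ and $z\in\mathcal B_r$,
$$f(\beta)=f(z)+\sum_{i=1}^d(\beta-z)_if_i(\beta),\qquad f_i(\beta)=\int_0^1\partial_if\big(z+s(\beta-z)\big)\,ds,$$
and $\|f_i\|_{C^{j-1}}\le\|f\|_{C^j}$.

Let $\|f\|_{C^{2K}}\le1$. Apply this identity to $f$, then to each $f_i$, and so on, using the centres $\theta_1,\theta_1,\dots,\theta_K,\theta_K$ in turn. After $2K$ steps we obtain a polynomial $q$ of degree less than $2K$, with coefficients bounded by $C$, such that
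$$|f-q|\le d^K\omega,\qquad\omega(\beta)=\prod_{a=1}^K\|\beta-\theta_a\|^2.$$
Since $\omega$ vanishes on $S$ and $G$ is nonnegative,
$$\Big|\int(f-q)\,d\mu\Big|\le d^K\int\omega\,dG=d^K\int\omega\,d\mu.$$
The polynomial $\omega$ has degree $2K$ and coefficients bounded by $C$. Hence
$$\|\mu\|_*\le C\max_{|\nu|\le2K}\Big|\int\beta^\nu\,d\mu\Big|.\tag{A.1}$$

**Reduction to odd functions.** Write $f^\circ(\beta)=f(\beta)-f(-\beta)$, and let $U=\{\beta:\operatorname{dist}(\beta,S)\le s_+/4\}$. By mollifying indicators, choose $\chi,\chi_1:\mathbb R^d\to[0,1]$ with $C^{2K+1}$ norms at most $C$ such that:

- $\chi=1$ on $U$, and $\chi=0$ wherever $\operatorname{dist}(\beta,S)\ge s_+/2$;
- $\chi_1=1$ on $S$, and $\chi_1=0$ outside $U$.

Condition (d) gives $\operatorname{dist}(-\beta,S)\ge3s_+/4$ for $\beta\in U$. Thus $1-\chi_1^\circ$ is nonnegative, vanishes on $S$, and is at least one outside $U$. As $\mu$ has total mass zero,
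$$G(U^c)\le\int(1-\chi_1^\circ)\,d\mu=-\int\chi_1^\circ\,d\mu.$$

For a monomial $f$ of degree at most $2K$, the function $f-(\chi f)^\circ$ is bounded by $C$ and vanishes on $U$. Therefore
$$\Big|\int f\,d\mu\Big|\le\Big|\int(\chi f)^\circ\,d\mu\Big|+C\Big|\int\chi_1^\circ\,d\mu\Big|.$$
Together with (A.1), this yields an odd function $F$ satisfying
$$\|F\|_{C^{2K+1}}\le C_1,\qquad\|\mu\|_*\le\int F\,d\mu,\tag{A.2}$$
where $C_1$ does not depend on $G$ or $Q$.

**Approximation by sigmoids.** For a smooth $g$ supported in $\mathcal B_{r_X}$, let
$$F_g(\beta)=\int g(x)\{\sigma(x^\top\beta)-1/2\}\,dx.$$
These functions form a linear space of odd functions.

Let $|\nu|$ be odd, and take $g=(-1)^{|\nu|}\partial^\nu\varphi_s$, where $\varphi_s$ is a mollifier of width $s$. Integration by parts shows that $F_g\to\sigma^{(|\nu|)}(0)\beta^\nu$ in $C^{2K}$ as $s\to0$. Every odd Taylor coefficient of $\sigma(u)-1/2=\frac12\tanh(u/2)$ is nonzero. So the closure of this space contains all odd polynomials, and hence all odd $C^{2K}$ functions.

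By the Arzelà–Ascoli theorem, the odd functions with $C^{2K+1}$ norm at most $C_1$ form a totally bounded subset of $C^{2K}$. There is consequently a finite list $g_1,\dots,g_J$, independent of $G$ and $Q$, such that each of these functions is within $1/2$ of some $F_{g_j}$. Now (A.2) gives
$$\|\mu\|_*\le\frac12\|\mu\|_*+\max_j\int g_j(x)\{p_G(x)-p_Q(x)\}\,dx.$$
The Cauchy–Schwarz inequality and the density lower bound finish the proof. ∎

### A.2 Proof of Proposition 1

Define the residual $\varrho(x,y)=\{y-p_Q(x)\}/[p_Q(x)\{1-p_Q(x)\}]$. It is bounded by $1/\rho$.

Let $\mathcal H$ be the $L_2$-Sobolev space of order $d$ on the ball $\mathcal B_{R_X}$. Point evaluations on $\mathcal H$ have norm at most $C$ by the Sobolev embedding, and $\|f\|_{\mathcal H}\le C\|f\|_{C^d}$.

Consider the average of $n$ i.i.d. Hilbert-space vectors of norm at most $b$. Its expected distance from its mean is at most $b/\sqrt n$. By McDiarmid's inequality, that distance exceeds $b\{1+\sqrt{2\log(4/\delta)}\}/\sqrt n$ with probability at most $\delta/4$.

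Apply this in $\mathcal H^*$ to the vectors $\delta_{X_i}$ and to the vectors $\varrho(X_i,Y_i)\delta_{X_i}$. Also note that
$$|\mathbb E(\varrho f)|\le C\{P_X(p^*-p_Q)^2\}^{1/2}\|f\|_\infty.$$
With probability at least $1-\delta/2$, we thus have, for all $f\in C^d$,
$$|(P_n-P_X)f|\le C\sqrt{\frac{\log(e/\delta)}n}\,\|f\|_{C^d},\qquad|P_n(\varrho f)|\le C\sqrt{\varepsilon_n}\,\|f\|_{C^d}.\tag{A.3}$$

Put $u=\|G-Q\|_*$. By (2.1), $\|(p_G-p_Q)^2\|_{C^d}\le Cu^2$. Theorem 1, the first bound in (A.3) and the assumed size of $n$ give $P_n(p_G-p_Q)^2\ge cu^2$. Hence $f=p_G+h-p_Q$ satisfies
$$P_nf^2\ge cu^2-\|h\|_{C^d}^2,\qquad\|f\|_{C^d}\le Cu+\|h\|_{C^d}.\tag{A.4}$$

Both $p_Q$ and $p_Q+f$ take values in $[\rho/2,1-\rho/2]$. Taylor's formula for the logarithm gives
$$\tfrac12P_nf^2\le\ell_n(Q)-\ell_n(p_Q+f)+P_n(\varrho f)\le CP_nf^2.$$
By (A.3) and (A.4), $|P_n(\varrho f)|\le C\sqrt{\varepsilon_n}(u+\|h\|_{C^d})$. Inserting (A.4) and applying Young's inequality to this product proves (2.3). ∎

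## Appendix B Proofs of convergence for fixed data

### B.1 Polynomial approximation

Suppose a function is analytic and bounded by one inside the Bernstein ellipse with parameter $\kappa>1$. Its Chebyshev interpolant of degree $k$ then has uniform error at most $4\kappa^{-k}/(\kappa-1)$ on $[-1,1]$ (Trefethen, 2019, Theorem 8.2).

The sigmoid is analytic and bounded by one on $|\operatorname{Im}z|\le\pi/2$, because $\operatorname{Re}e^{-z}\ge0$ there. Apply the theorem to $u\mapsto\sigma(Ru)$ with $\kappa=1+\pi/(2R)$. This ellipse has semi-minor axis at most $\pi/(2R)$, and $\log\kappa\ge1/(2R)$ for $R\ge1$. The first inequality in (3.1) follows. The second follows from $\rho\ge e^{-R}/2$.

Markov's inequality for polynomials also gives
$$\|\sigma_{l+1}-\sigma_l\|_{C^j[-R,R]}\le6R(l+1)^{2j}e^{-l/(2R)}.$$
These bounds are summable in $l$. For fixed $j$ and $R$, we conclude that
$$\|\sigma-\sigma_k\|_{C^j[-R,R]}\to0\qquad\text{as }k\to\infty.\tag{B.1}$$

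### B.2 Counting successful iterations

For $Q=\sum_aq_a\delta_{\theta_a}\in\mathcal P(\mathcal B_r)$, $\alpha\in(0,1]$ and $z\in\mathcal B_r$, define
$$Q_{\alpha,z}=\sum_aq_a\delta_{(1-\alpha)\theta_a+\alpha z}.$$
Each atom moves by at most $2r\alpha$ and stays in $\mathcal B_r$. Call iteration $s$ *successful for $(Q,\alpha)$* if
$$\widetilde\ell_s(\widetilde G_s)\ge\widetilde\ell_s(Q_{\alpha,z})-\tau\qquad\text{for some }z\in\mathcal B_r.\tag{B.2}$$

**Lemma 1.** *Fix the data and let $M\ge M_0(k,K,\delta)$. With probability at least $1-\delta/2$, the following holds for all $t\ge2Kd$ and all $Q$ with at most $K$ atoms. At least $t/6$ of the first $t$ iterations are successful for $(Q,\alpha_t)$, where $\alpha_t=2^{1-t/(2Kd)}$.*

*Proof.* Let $\lambda$ be the uniform distribution on $\mathcal B_r$, and put $W_t=\int2^{N_t}\,d\lambda$. Then $W_0=1$ and $W_s=W_{s-1}\{1+\pi_s(V_s)\}$.

**Upper bound on $W_t$.** We use the ε-net theorem (Haussler and Welzl, 1987), with the constants of Blumer et al. (1989, Theorem 2.1). For a class of VC dimension at most $D$, take an i.i.d. sample of size at least
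$$\max\Big\{\frac4\xi\log_2\frac2{\delta'},\ \frac{8D}\xi\log_2\frac{13}\xi\Big\}.$$
With probability at least $1-\delta'$, the sample meets every set in the class whose probability exceeds $\xi$.

Positivity sets of polynomials of degree at most $k$ have VC dimension at most $D_k$. Our choice of $M$ permits $\xi=1/(8K)$ and $\delta'=\delta/(16eK)$. Let $I_s=\mathbf 1\{\pi_s(V_s)>1/(8K)\}$. By (3.3), $V_s$ contains no particle of iteration $s$. Conditionally on the earlier iterations, $I_s=1$ therefore has probability at most $\delta'$.

Put $S_t=\sum_{s\le t}I_s$. Since $1+2e\delta'/\delta\le e^{1/(8K)}$, the process $(2e/\delta)^{S_t}e^{-t/(8K)}$ is a nonnegative supermartingale starting at one. By Ville's inequality, it stays below $2/\delta$ with probability at least $1-\delta/2$. On this event, $S_t\le1+t/(8K)$ for all $t$, and so
$$\log_2W_t\le S_t+\frac t{8K\log2}\le1+\frac t{3K}.\tag{B.3}$$
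This event does not depend on $Q$.

**Lower bound on $W_t$.** Write $\alpha=\alpha_t$, and suppose that $J$ of the first $t$ iterations are unsuccessful. Let $s$ be one of them. The map $G\mapsto L_i(\widetilde p^{\,s}_G)$ is affine, and $\log x\le x-1$. For every $z\in\mathcal B_r$, it follows that
$$\tau<\widetilde\ell_s(Q_{\alpha,z})-\widetilde\ell_s(\widetilde G_s)\le\int\psi_s\,dQ_{\alpha,z}-1.$$
Hence some atom of $Q_{\alpha,z}$ lies in $V_s$.

Let $K'\le K$ be the number of atoms of $Q$. Summing over the unsuccessful iterations gives $\sum_{a=1}^{K'}N_t((1-\alpha)\theta_a+\alpha z)\ge J$. By the arithmetic–geometric mean inequality,
$$\frac1{K'}\sum_{a=1}^{K'}2^{N_t((1-\alpha)\theta_a+\alpha z)}\ge2^{J/K}.$$
Integrate over $z$ with respect to $\lambda$. Each map $z\mapsto(1-\alpha)\theta_a+\alpha z$ sends $\mathcal B_r$ into itself and has Jacobian $\alpha^d$. Thus $\alpha^{-d}W_t\ge2^{J/K}$. Combining this with (B.3),
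$$J\le K\log_2W_t+Kd\log_2(1/\alpha)\le K+\frac t3+\frac t2-Kd\le\frac{5t}6.\qquad∎$$

### B.3 Proof of Theorem 2

Any two values of $\ell_n$ on $\mathcal P(\mathcal B_r)$ differ by at most $\log\{\sigma(R)/\sigma(-R)\}=R$. This settles the case $t<2Kd$.

For larger $t$, Lemma 1 supplies a successful iteration $s\le t$ and a corresponding $z$. Since $\log\sigma$ is 1-Lipschitz, $L_i(p_{Q_{\alpha_t,z}})\ge e^{-2R\alpha_t}L_i(p_Q)$ for every $i$. Using Step 4, (B.2) and two applications of (3.2), we get
$$\ell_n(G_t)\ge\ell_n(\widetilde G_s)\ge\ell_n(Q_{\alpha_t,z})-4\gamma_k-\tau\ge\ell_n(Q)-2R\alpha_t-4\gamma_k-\tau.\qquad∎$$

### B.4 Proof of Corollary 1

By Carathéodory's theorem, some $Q\in\mathcal P(\mathcal B_r)$ with at most $D_k$ atoms has the same moments as $\widehat G_r$ through degree $k$. Then (3.1) gives $|p_Q(X_i)-p_{\widehat G_r}(X_i)|\le\rho\gamma_k$ for all $i$, so $\ell_n(\widehat G_r)-\ell_n(Q)\le2\gamma_k$.

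Theorem 2 with $K=D_k$ now yields
$$\ell_n(\widehat G_r)-\ell_n(G_T)\le4R\,2^{-T/(2dD_k)}+6\gamma_k+\tau.$$
Each of the three terms is at most $\epsilon/3$. The cost bound follows by summing Proposition 2 over $t\le T$. ∎

## Appendix C Proofs of the statistical guarantees

### C.1 Proof of Theorem 3

The left side is at most $2\vee R$. After enlarging $C$, we may therefore assume that $t\ge2Kd$ and that $n$ is large enough for Proposition 1.

Let $Q$ attain the minimum in (2.2). Apply Lemma 1 conditionally on the data, and work on the intersection of its event with that of Proposition 1. This intersection has probability at least $1-\delta$. Put
$$a_s=\{\ell_n(Q)-\ell_n(G_s)\}_+.$$
This sequence is nonincreasing, and $a_0\le R$.

**The polynomial error.** At iteration $s$,
$$h_G(x):=\widetilde p^{\,s}_G(x)-p_G(x)=\int(\sigma_k-\sigma)(x^\top\beta)\,d(G-G_{s-1})(\beta).$$
We have $\|h_G\|_\infty\le\rho/2$ by (3.1). By (2.1) and (B.1),
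$$\|h_G\|_{C^d}\le\vartheta_k\|G-G_{s-1}\|_*,\tag{C.1}$$
where $\vartheta_k$ is deterministic and tends to zero as $k\to\infty$.

**Progress in a successful iteration.** Fix $t$ and write $\alpha=\alpha_t$. Let $s\le t$ be successful for $(Q,\alpha)$, with $z$ as in (B.2). Set
$$u=\|\widetilde G_s-Q\|_*,\qquad v=\|G_{s-1}-Q\|_*,$$
and note that $\|Q_{\alpha,z}-Q\|_*\le2r\sqrt d\,\alpha$.

Apply the lower bound in (2.3) with $G=\widetilde G_s$ and the upper bound with $G=Q_{\alpha,z}$, each with its own perturbation $h_G$. Together with (B.2) and (C.1), this gives
$$cu^2-C\{\vartheta_k^2(u+v)^2+\varepsilon_n\}\le C\{\alpha^2+\vartheta_k^2(\alpha+v)^2+\varepsilon_n\}+\tau.$$
For all sufficiently large $k$, we can absorb the term $\vartheta_k^2u^2$ and obtain
$$u^2\le C(\vartheta_k^2v^2+\alpha^2+\varepsilon_n+\tau).$$

Next use (2.3) with $h=0$. The lower bound gives $v^2\le C(a_{s-1}+\varepsilon_n)$. The upper bound and Step 4 give $a_s\le C(u^2+\varepsilon_n)$. Therefore
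$$a_s\le C_2\vartheta_k^2\,a_{s-1}+b,\qquad b:=C_2(\alpha^2+\varepsilon_n+\tau),$$
with $C_2$ independent of $k$. Choose $k_0$ so that the preceding requirements hold and $C_2\vartheta_k^2\le1/64$ for all $k\ge k_0$.

**Conclusion.** The quantity $(a_s-2b)_+$ never increases, and it shrinks by a factor of at least $64$ in each successful iteration. There are at least $t/6$ of these, so
$$a_t\le2^{-t}R+2b\le C\{2^{-t/(Kd)}+\varepsilon_n+\tau\}.$$

The lower bound in (2.3), applied at $\widehat G_r$, gives $\ell_n(\widehat G_r)-\ell_n(G_t)\le a_t+C\varepsilon_n$. Applied at $G_t$, it gives $\|G_t-Q\|_*^2\le C(a_t+\varepsilon_n)$. By (2.1),
$$P_X(p_{G_t}-p^*)^2\le2P_X(p_{G_t}-p_Q)^2+2\varepsilon_n\le C(a_t+\varepsilon_n).$$
The event used does not depend on $t$, so the bounds hold for all $t$ simultaneously. ∎

### C.2 Proof of Corollary 2

Let $G'=G_T$ when the likelihood gap is at most $1/n$, and let $G'=\widehat G_r$ otherwise. Condition on the algorithm's uniform random draws, which are independent of the data. Then $G'$ is an estimator to which the quoted Theorem 3 of LZB applies with $\epsilon=1/n\le\mathcal E_n$. By Corollary 1, the likelihood gap of $G_T$ exceeds $1/n$ with probability at most $e^{-u}$. A union bound completes the proof. ∎

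## Appendix D Proof of Proposition 2: the cost of an iteration

### D.1 Exact sampling

For an integer $B\ge2$, call a function $f$ on $[0,1]^j$ a *step function of size $B$* if:

- it takes values in $\{1,2^{-1},\dots,2^{-B}\}$;
- its value can be computed in $B$ operations from the signs of at most $B$ given polynomials of degree at most $B$.

We use the following form of quantifier elimination (Renegar, 1992, Part I, Theorem 1.2). Consider a first-order formula over the reals with a fixed number of variables, involving $O(B)$ polynomials of degree at most $B$. An equivalent quantifier-free formula, whose length and degrees are polynomial in $B$, can be computed with polynomially many arithmetic operations, comparisons and evaluations of the formula's Boolean part.

**Lemma 2.** *Let $f$ be a step function of size $B$ on $[0,1]^j$, with $j\le d$. A point with density proportional to $f$ can be drawn in $B^{C_d}$ expected operations.*

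*Proof.* We argue by induction on $j$. Write a point as $(y,z)$ with $z\in[0,1]$. For fixed $y$, the roots of the defining polynomials that do not vanish identically split $[0,1]$ into at most $m=B^2+1$ open intervals. The function $f(y,\cdot)$ is constant on each. We can therefore compute $F(y)=\int_0^1f(y,z)\,dz$, and sample from the density $f(y,\cdot)/F(y)$, in polynomially many operations. This settles $j=1$.

For $j>1$, consider pairs of integers $i,l\ge0$ with $i+l\le B$. Call $(i,l)$ admissible at $y$ if $f(y,\cdot)\ge2^{-i}$ on some open subinterval of $[0,1]$ of length $2^{-l}$. The pair $(B,0)$ is always admissible. Let $\overline F(y)$ be the largest value of $2^{-i-l}$ over admissible pairs.

Admissibility is a first-order condition with two quantified variables. Applying quantifier elimination to each of the $O(B^2)$ pairs represents $\overline F$ as a step function of size $B^{C_d}$ on $[0,1]^{j-1}$.

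Clearly $\overline F\le F$. Conversely, take an interval of constancy with value $2^{-i}$ and length in $[2^{-l},2^{1-l})$. Its contribution to $F(y)$ is less than $2^{1-i-l}$. This is at most $2\overline F(y)$, by admissibility if $i+l\le B$, and because $\overline F\ge2^{-B}$ otherwise. Hence
$$\overline F\le F\le2m\overline F.$$

By induction, draw $y$ with density proportional to $\overline F$, and accept it with probability $F(y)/\{2m\overline F(y)\}$. The accepted point has density proportional to $F$, and the expected number of attempts is at most $2m$. Finally, draw $z$ from $f(y,\cdot)/F(y)$. The recursion has depth at most $d$, so the total expected cost is $B^{C_d}$. ∎

To sample from $\pi_t$, let $f=2^{N_{t-1}-t}$ on $\mathcal B_r$ and $f=2^{-t}$ on the rest of $[-r,r]^d$. After rescaling, this is a step function of size $O(t+k)$. Apply Lemma 2 and reject points outside the ball. Since $f$ takes its smallest value outside the ball, the acceptance probability is at least the ratio of the volume of the ball to that of the cube. Step 1 thus costs $M(t+k)^{C_d}$ in expectation.

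### D.2 Weight optimization

Suppose some weights violate (3.3) at particle $j$. Let
$$v_i=\frac{L_i(\widetilde p^{\,t}_{\delta_{\beta_j^t}})}{L_i(\widetilde p^{\,t}_{\widetilde G_t})}-1,\qquad i\in[n].$$
These numbers have average greater than $\tau$. By (3.2), they satisfy $-1<v_i\le A:=3e^R$.

Move a fraction $s=\tau/(2A^2)$ of the total mass to particle $j$. Since $\log(1+x)\ge x-x^2$ for $x\ge-1/2$, the value of $\widetilde\ell_t$ increases by more than $s\tau-s^2A^2=\tau^2/(4A^2)$. Any weights within $\tau^2/(4A^2)$ of optimal therefore satisfy (3.3).

Within its affine hull, the simplex contains a ball of radius $1/M$ and lies in a ball of radius one. On it, $|\widetilde\ell_t|\le R+2$. The ellipsoid method (Bubeck, 2015, Theorem 2.4) thus reaches the required accuracy in $O(M^2\{R+\log(M/\tau)\})$ steps. Each step costs $O(nM+M^2)$ operations.

It remains to form the values $L_i(\widetilde p^{\,t}_{\delta_{\beta_j^t}})$, the coefficients of $\psi_t$, and the likelihoods in Step 4. These take at most $n(M+k)^{C_d}$ operations. Adding the costs proves Proposition 2. ∎
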